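# An Asymptotically Sharp Threshold for Identifying Fractal Distributions with Missing Data in Generic Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering with missing data is possible when the observed entries overlap enough to rule out false subspaces. We show that this principle needs neither subspaces nor smoothness. Suppose the entries of each column are generic linear functions of a latent vector whose law has dimension at most $s$. For instance, its local dimension may exist and be at most $s$ almost everywhere. To a family of observation masks we attach a partition connectivity $\sigma$. If $\sigma>0$ and $s\le\max\{\sigma/2,\ \sigma-3\sigma^{4/5}\}$, then the laws of the incomplete columns determine the law of the complete ones among *all* distributions. In contrast, some distributions of dimension $\lceil\sigma\rceil$ are not determined. The threshold is therefore $(1+o(1))\sigma$ as $\sigma\to\infty$, uniformly over ambient dimensions and sampling patterns. We also obtain a total variation certificate for the output of any method. The results concern identifiability and give no finite-sample rates.

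## 1. Introduction

Let $\mu$ be a distribution on $\mathbb R^d$, and consider a data matrix whose columns are drawn from $\mu$. Each column is observed only on a subset of the rows, called its *mask*. We ask which families of masks allow one to learn $\mu$. Once $\mu$ is known, so is any cluster structure that complete data would reveal.

When $\mu$ lives on a union of $r$-dimensional subspaces, this is subspace clustering with missing data (SCMD) (Eriksson et al., 2012). Pimentel-Alarcón & Nowak (2016) isolated its main obstacle: projections of different subspaces can be stitched into a *false* subspace that agrees with the data. For independent generic subspaces, they ruled this out using $d-r+1$ masks of size $r+1$, any $n\le d-r$ of which cover at least $n+r$ rows.

Later work enlarged the model. Ongie et al. (2017; 2021) studied algebraic varieties through polynomial liftings. Tachella et al. (2022; 2023) allowed any bounded set of box-counting dimension $s$, and proved that it is identified by almost every choice of $G$ operators with more than $s+d/G$ rows each. Their operators are dense and independent. As they point out, masks form a null set that their theorem does not cover. Masks reuse the same $d$ sensors, and the way they overlap is what decides the problem.

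When the distribution is *known*, its dimension governs the number of linear measurements needed to recover a column, with no need for smoothness (Sauer et al., 1991; Wu & Verdú, 2010; Barański et al., 2020). We prove an asymptotically sharp counterpart for an *unknown* distribution in generic coordinates, seen through an arbitrary fixed family of masks. To our knowledge, no such threshold was available for non-smooth data.

### Organization and Main Contributions

Section 2 gives the model and the main result, which locates the largest identifiable dimension within $O(\sigma^{4/5}+1)$ of a combinatorial quantity $\sigma$. Section 3 gives deterministic sampling conditions and examples. In particular, the masks designed for $r$-dimensional subspaces identify every distribution in our model up to dimension $(1-o(1))r$.

Section 4 explains the difficulty. The natural count of constraints fails, and the analogous statement for sets would imply a form of the Kakeya conjecture in every dimension. Our key result avoids this obstacle by discarding a null set of columns. Section 5 derives consequences for certification, estimation, and data missing not at random. Section 6 contains the proofs of the theorems.

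## 2. Model and Main Result

Let $\Omega=(\omega_1,\dots,\omega_G)$ be a family of proper subsets of $[d]=\{1,\dots,d\}$ whose union is $[d]$. A subscript $\omega$ denotes the restriction of a vector, set or distribution to the rows in $\omega$. We call $\mu$ *identifiable* if it is the only Borel probability measure on $\mathbb R^d$ with marginals $\mu_{\omega_1},\dots,\mu_{\omega_G}$. Competing distributions are unrestricted.

Let $N(Z,\delta)$ be the least number of open balls of radius $\delta$ that cover $Z$. Fix a distribution $\lambda$ on $\mathbb R^D$, for any $D$, and assume:

- **A1** $\mu$ is the law of $\mathbf Mz$, where $z\sim\lambda$ and the $d\times D$ matrix $\mathbf M$ is drawn once, with independent standard Gaussian entries.
- **A2** For every $\epsilon>0$, $\lambda$ is carried by countably many compact sets $Z$, each of which satisfies
$$N\big(Z\cap B(z,\rho),\delta\big)\le C_Z\,\delta^{-\epsilon}(\rho/\delta)^s\tag{1}$$
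for all $z\in\mathbb R^D$, $0<\delta\le1$ and $\rho\ge\delta$.

**A1** says that the rows are generic linear sensors. For $D=d$ it is a single generic change of basis, which leaves all relations between clusters intact. Statements made with probability (w.p.) 1 refer to $\mathbf M$. Some genericity is needed: the uniform distributions on the even and on the odd vertices of $\{0,1\}^d$ have dimension zero and agree on every mask.

**A2** says that $\lambda$ has dimension at most $s$. It holds for every distribution on a countable union of subspaces, manifolds or Lipschitz graphs of dimension at most $s$. It also holds whenever the local dimension
$$\lim_{\delta\to0}\frac{\log\lambda(B(z,\delta))}{\log\delta}$$
exists and is at most $s$ almost everywhere. Indeed, $\lambda$ is then carried by countably many compact sets, on each of which
$$C^{-1}\delta^{\alpha+\epsilon/2}\le\lambda(B(z,\delta))\le C\delta^{\alpha-\epsilon/2}\qquad(\delta\le1)$$
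for a constant $\alpha\in[0,s]$. Packing balls of radius $\delta/2$ into one of radius $3\rho$ gives (1).

This class includes self-similar measures (Feng & Hu, 2009), ergodic hyperbolic measures of smooth diffeomorphisms (Barreira et al., 1999), and countable mixtures of these. A bound on box-counting dimension alone does not imply **A2**.

For a set $B$ of mask indices, write $\omega(B)=\bigcup_{g\in B}\omega_g$ and $m(B)=|\omega(B)|$.

**Definition 1 (Strength).** *The strength of a family of $p\ge2$ masks is*
$$\min_{\mathcal P}\ \frac{\sum_{B\in\mathcal P}m(B)-m([p])}{|\mathcal P|-1},\tag{2}$$
*where $\mathcal P$ ranges over the partitions of $[p]$ into at least two parts. We write $\sigma(\Omega)$ for the largest strength of a subfamily of $\Omega$ that covers $[d]$.*

The quantity (2) is classical. It is the weak partition connectivity of a hypergraph (Frank et al., 2003), and a case of multivariate mutual information (Chan et al., 2015).

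**Theorem 1.** *Suppose $\sigma=\sigma(\Omega)>0$.*

*(a) If **A1**-**A2** hold with*
$$s\le\max\{\sigma/2,\ \sigma-3\sigma^{4/5}\},$$
*then $\mu$ is identifiable w.p. 1.*

*(b) For every $\gamma>0$ there is a distribution $\lambda$ on $\mathbb R^d$, satisfying **A2** with $s=\lceil\sigma\rceil$, for which the distribution $\mu$ in **A1** fails to be identifiable w.p. at least $1-\gamma$.*

The gap between (a) and (b) depends on neither $d$, $D$ nor $G$. We do not know whether $s<\sigma$ always suffices. The second bound in (a) improves on the first only for $\sigma>6^5$. Its role is to determine the leading constant.

## 3. Deterministic Conditions for Identifiability

Part (a) of Theorem 1 comes from a stronger statement. Let $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

**Theorem 2.** *Let **A1**-**A2** hold, and let $\Omega$ have strength at least $\sigma>0$. Suppose that one of the following holds:*

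- **(C1)** $s\le\sigma/2$;
- **(C2)** $s<\sigma-G+2$;
- **(C3)** $s\le\sigma-3\sigma^{4/5}$.

*Then w.p. 1, every distribution $\nu$ on $\mathbb R^d$ satisfies*
$$\mathrm{TV}(\mu,\nu)\le\sum_{g=1}^G\mathrm{TV}(\mu_{\omega_g},\nu_{\omega_g}).\tag{3}$$

Condition (C2) is useful when there are few masks. Condition (C3) is the main contribution, since it allows any number of them.

**Example 1.** Take the $d-r+1$ masks of Pimentel-Alarcón & Nowak (2016) described in Section 1. Every partition into at least two parts has
$$\sum_B(m(B)-r)\ge\sum_B|B|=d-r+1,$$
so the strength exceeds $r$. Under **A1**-**A2**, these masks identify every distribution of dimension at most $\max\{r/2,\ r-3r^{4/5}\}$.

**Example 2.** Let the rows and masks be the points and lines of a projective plane of order $q$, so that $d=G=q^2+q+1$. By Cauchy–Schwarz, $n$ lines cover at least $n(q+1)^2/(n+q)$ points. This is at least $n+q$ for $1\le n\le q^2$. More than $q^2$ lines cover every point. Hence $\sum_B(m(B)-q)>d-q$ for every partition into at least two parts, and the strength exceeds $q$.

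Thus $q+1$ entries per column suffice for dimension $q-3q^{4/5}$, although any two masks share only one row.

**Remark 1.** The strength can be computed in polynomial time by submodular minimization (Chan et al., 2015). Every mask in a family of strength $\sigma$ has at least $\sigma$ rows. Adding another mask with at least $\sigma$ rows to a family that covers $[d]$ keeps the strength at least $\sigma$. So $\sigma(\Omega)$ is found by trying, for each $t\le d$, the subfamily of masks with at least $t$ rows.

## 4. What Makes Non-Smooth Data Hard?

The counterpart of a false subspace is a *false column*. This is a vector that agrees with a genuine column on each mask, where the genuine columns are not all the same.

Let $z_1,\dots,z_p$ be the distinct latent points involved, and merge the masks that use the same point. If $a_i$ is the $i$th row of $\mathbf M$, then
$$a_i\cdot z_g=a_i\cdot z_h\qquad\text{whenever }i\in\omega_g\cap\omega_h.\tag{4}$$
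Given $z_1$, the other points have $s(p-1)$ degrees of freedom. A row that lies in $n$ masks contributes $n-1$ equations, for a total of at least $\sigma(p-1)$. This suggests the threshold $s=\sigma$.

However, the equations need not be independent. If the $n$ points on a row are collinear, they put only one constraint on $a_i$. The points are chosen after $\mathbf M$, so such coincidences cannot be dismissed as improbable.

**Example 3.** Let $d=2r+1$ and $D=r+1$. Take the masks
$$\omega_j=[r]\cup\{r+j\}\quad(1\le j\le r+1),\qquad\omega_0=[d]\setminus[r].$$
They are of the type in Example 1. Let $E\subset\mathbb R^{r+1}$ be a Besicovitch set, that is, a compact set containing a unit segment in every direction. Let $Z$ consist of the origin and all rational translates of $E$.

W.p. 1, the first $r$ rows of $\mathbf M$ have a kernel spanned by one vector $v$, and $a_{r+j}\cdot v\ne0$ for all $j$. The set $Z$ contains unit segments in direction $v$ whose midpoint $w\notin\mathbb Rv$ is arbitrarily close to $0$. If $w$ is close enough, the segment contains a point $z_j$ with $a_{r+j}\cdot z_j=0$ for each $j$. The nonzero vector
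$$(a_1\cdot w,\dots,a_r\cdot w,0,\dots,0)$$
agrees with $\mathbf Mz_j$ on $\omega_j$, and with the zero column on $\omega_0$. It is a false completion of the zero column.

If some Besicovitch set had less than full Assouad dimension, its Cartesian powers would give such examples with $s\le(1-c)r$, for a fixed $c>0$ and arbitrarily large $r$. So excluding false completions built from *arbitrary* points of $Z$, up to dimension $(1-o(1))\sigma$, would prove the Assouad-dimension Kakeya conjecture in every $\mathbb R^n$. See Wang & Zahl (2025) for the conjecture and its solution when $n=3$.

To identify a distribution, it is enough to exclude false columns built from *typical* points. This is our key result.

**Theorem 3.** *Under the assumptions of Theorem 2, w.p. 1 there is a countable union $\Gamma\subset\mathbb R^d$ of compact sets, with $\mu(\Gamma)=1$, that has the following property. If $y\in\mathbb R^d$ and $x_1,\dots,x_G\in\Gamma$ satisfy $y_{\omega_g}=(x_g)_{\omega_g}$ for all $g$, then $x_1=\dots=x_G=y$.*

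The proof reveals the points one at a time. Each equation in (4) either puts a new constraint on $\mathbf M$, or confines the new point to a known hyperplane. For a typical point, each such hyperplane removes one dimension.

This is wasteful when a point is confined by more than $s$ hyperplanes. To control the waste, we group the points into blocks joined by short affine relations, and move the hyperplanes of several points in a block onto its first point.

The next theorem gives the converse. Above the threshold, false columns can be assembled into a second distribution.

**Theorem 4.** *Let $r$ be an integer with $\max\{1,\sigma(\Omega)\}\le r<d$. There are distributions $\lambda_1,\lambda_2,\dots$ on $\mathbb R^d$, each carried by finitely many parallel affine $r$-planes, with the following property. W.p. 1, the image of $\lambda_t$ under $\mathbf M$ is unidentifiable for all sufficiently large $t$.*

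## 5. Practical Implications

Throughout this section the assumptions of Theorem 2 hold, and $\mathbf M$ lies in the event of Theorem 3.

Inequality (3) is a population-level certificate for any method. If a fitted distribution is within $\epsilon_g$ of the truth in total variation on mask $g$, then its error on complete columns is at most $\sum_g\epsilon_g$. No coherence or separation parameter appears, and the fitted distribution need not have low dimension.

Identifiability also gives a consistent estimator that does not use $s$. Let $d_{\mathrm{BL}}$ denote the bounded Lipschitz distance, which metrizes weak convergence.

> **Algorithm 1** Marginal matching.
>
> **Input:** $n$ independent incomplete columns for each mask.
>
> · Let $\hat\mu_g$ be the empirical distribution of the columns with mask $\omega_g$.
>
> · Find a distribution $\nu_n$ that minimizes $\sum_g d_{\mathrm{BL}}(\nu_{\omega_g},\hat\mu_g)$ to within $1/n$.
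>
> **Output:** $\nu_n$.

The objective is convex in $\nu$, although we make no claim about running time.

**Corollary 1.** *Almost surely, $\nu_n$ converges weakly to $\mu$.*

*Proof.* The objective at $\mu$ tends to zero, so the marginals of $\nu_n$ on the masks converge to those of $\mu$. The masks cover $[d]$, so $(\nu_n)$ is tight. By (3), every limit point equals $\mu$. □

Masks may also depend on the data, as happens with occlusions. Call a random pair $(x,g)$ *positive* if, conditionally on $x$, every mask index has positive probability, almost surely.

**Corollary 2.** *Let $(x,g)$ be positive, with $x\sim\mu$. The law of the observation $(g,x_{\omega_g})$ determines the law of $(x,g)$ among all positive pairs. Moreover, $x$ is almost surely a function of the observation.*

*Proof.* Let $(y,g')$ be a positive pair with the same observed law. For each $j$, the event $\{g'=j,\ y_{\omega_j}\notin\Gamma_{\omega_j}\}$ is null. By positivity, $y_{\omega_j}\in\Gamma_{\omega_j}$ almost surely. Theorem 3 gives $y\in\Gamma$, and also shows that each restriction map is injective on $\Gamma$. Hence, for compact $A\subset\Gamma$,
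$$\Pr(y\in A,\ g'=j)=\Pr(y_{\omega_j}\in A_{\omega_j},\ g'=j).$$
The right side depends only on the observed law. □

## 6. Proofs

We write $t_+=\max\{t,0\}$.

### Proof of Theorem 2

Take $\Gamma$ from Theorem 3, and let $A\subset\Gamma$ be compact. If $y_{\omega_1}\in A_{\omega_1}$ and $y_{\omega_g}\in\Gamma_{\omega_g}$ for all $g\ge2$, then $y\in A$. Therefore
$$\nu(A)\ge\nu_{\omega_1}(A_{\omega_1})-\sum_{g\ge2}\big(1-\nu_{\omega_g}(\Gamma_{\omega_g})\big)\ge\mu(A)-\sum_g\mathrm{TV}(\mu_{\omega_g},\nu_{\omega_g}).$$
Inner regularity of $\mu$ extends the resulting bound on $\mu(A)-\nu(A)$ to all Borel sets. □

### Proof of Theorem 1

For (a), apply Theorem 2 to a covering subfamily of strength $\sigma$.

For (b), note that $1\le\lceil\sigma\rceil<d$, because no mask is complete. Apply Theorem 4 with $r=\lceil\sigma\rceil$. For each $t$, the event of unidentifiability is the projection of a Borel set of pairs $(\mathbf M,\nu)$, so it is measurable. Its probability tends to one as $t\to\infty$. □

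### Proof of Theorem 3

Fix $\epsilon>0$, small in terms of $\Omega$, $\sigma$ and $s$. The argument below imposes finitely many upper bounds on it. Property (1) is preserved by finite unions. So $\lambda$ is carried by an increasing union of compact sets $Z_1\subset Z_2\subset\cdots$ that satisfy (1).

#### TYPICAL POINTS

Call $z$ *typical* for $\mathbf M$ if for every $k$ there is an $L$ such that
$$N\big(\{w\in Z_k:\ |a_i\cdot(w-z)|\le\delta\ \ \forall i\in I\},\ \delta\big)\le L\,\delta^{-(s-|I|)_+-2\epsilon}\tag{5}$$
for all $I\subset[d]$ and all dyadic $\delta\le1$. The left side is upper semicontinuous in $(\mathbf M,z)$, so typicality is a Borel condition. The next lemma is a version of the slicing argument that goes back to Marstrand (1954).

**Lemma 1.** *Every fixed $z$ is typical w.p. 1.*

*Proof.* Fix $k$, $I$ and an integer $b$, and work on the event $\|\mathbf M\|\le b$. Take a maximal $\delta$-separated subset of $Z_k$. The left side of (5) is at most the number of its points $w$ that satisfy $|a_i\cdot(w-z)|\le(b+1)\delta$ for all $i\in I$.

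A given $w$ satisfies these inequalities with probability $O(\min\{1,\delta/|w-z|\}^{|I|})$. Sum over dyadic values of $|w-z|$ and use (1). The expected number of such points is
$$O\big(\log(2/\delta)\,\delta^{-(s-|I|)_+-\epsilon}\big).$$
Markov's inequality and the Borel–Cantelli lemma give (5) for all small dyadic $\delta$. Increasing $L$ covers the remaining values. □

#### CONFIGURATIONS AND THEIR COST

Consider any family of masks $\omega_1,\dots,\omega_p\subset[d]$ with $2\le p\le G$. It need not cover $[d]$. A *configuration* for it is a tuple of distinct typical points $z_1,\dots,z_p\in\bigcup_kZ_k$ that satisfies (4). The family is *forbidden* if, for every fixed $z$, w.p. 1 there is no configuration with $z_1=z$.

Fix $z$. The set of all $(\mathbf M,z_1=z,z_2,\dots,z_p)$ that form a configuration is a countable union of sets $\mathcal T$ of the following kind. For some $k$ and $L$, throughout $\mathcal T$:

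1. $\|\mathbf M\|\le L$, and every $z_g$ lies in $Z_k$ and satisfies (5) with this $k$ and $L$.
2. The same subsets of the points are affinely independent.
3. The simplices spanned by the independent subsets have volume at least $1/L$, each in its own dimension.

Fix one such $\mathcal T$. The tuples in $Z_k^p$ that satisfy 2 and 3 form a compact set $\mathcal K$. If one point lies in the affine hull of an independent subset, its barycentric coordinates are continuous and bounded on $\mathcal K$. Implied constants may depend on $\mathcal T$.

For bounded maps $F,H$ from $\mathcal T$ to Euclidean spaces, define the *cost* $c(F\mid H)$ as the infimum of the $\alpha\ge0$ with the following property. For small $\delta$, every subset of $\mathcal T$ on which $H$ varies by at most $\delta$ splits into $O(\delta^{-\alpha})$ subsets on which $F$ varies by at most $\delta$. Splitting twice gives the chain rule
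$$c(F,F'\mid H)\le c(F\mid H)+c(F'\mid F,H).$$
Write $z_J=(z_g)_{g\in J}$, and let $c_\star=c(z_{[p]}\mid z_1)$ be the total cost.

Let $\rho_i(J)$ be the largest number of affinely independent points in $\{z_g:g\in J,\ i\in\omega_g\}$. We call it the *rank* of row $i$ on $J$. Put $\rho_i=\rho_i([p])$, and define
$$R(B\mid J)=\sum_i\big(\rho_i(J\cup B)-\rho_i(J)\big),\qquad R=\sum_i\rho_i,\qquad T=\sum_i(\rho_i-1).$$
The sums run over the rows in $\omega([p])$. These numbers are constant on $\mathcal T$. The number $T$ counts the independent constraints that (4) puts on $\mathbf M$.

**Lemma 2.** *If $c_\star<T$ on every $\mathcal T$, then the family is forbidden.*

*Proof.* This is the usual covering argument (Sauer et al., 1991). Choose $c_\star<\alpha<T$. Since $z_1$ is constant, $\mathcal T$ splits into $O(\delta^{-\alpha})$ pieces on which the tuple varies by at most $\delta$.

Pick a tuple $z^*$ from one piece. Every matrix in that piece satisfies $a_i\cdot(z_g^*-z_h^*)=O(\delta)$ for $i\in\omega_g\cap\omega_h$. By property 3, this has probability $O(\delta^{\rho_i-1})$ for row $i$. The rows are independent, so the matrices that occur in $\mathcal T$ have outer probability $O(\delta^{T-\alpha})$. Let $\delta\to0$. □

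**Lemma 3.** *Let $g\notin J$.*

*(a) $c(z_g\mid z_J)\le\big(s-|\omega_g|+R(g\mid J)\big)_++2\epsilon\le s+2\epsilon$.*

*(b) If $z_g$ lies in the affine hull of $n$ points indexed by $J$, then $c(z_g\mid z_J)\le n-1$.*

*Proof.* (a) Let $I$ be the set of rows in $\omega_g$ whose rank on $J$ is not raised by $g$. Then $|I|=|\omega_g|-R(g\mid J)$.

Take a subset of $\mathcal T$ on which $z_J$ varies by at most $\delta$, and mark one of its elements with stars. For $i\in I$, write $z_g=\sum_h\beta_hz_h$ as an affine combination, with bounded coefficients, of points with $h\in J$ and $i\in\omega_h$. By (4), $a_i^*\cdot z_h^*=a_i^*\cdot z_g^*$ for each such $h$. Hence
$$a_i^*\cdot(z_g-z_g^*)=\sum_h\beta_h\,a_i^*\cdot(z_h-z_h^*)=O(\delta).\tag{6}$$
Now apply (5) to $(\mathbf M^*,z_g^*)$, at a dyadic scale comparable to $\delta$.

(b) It suffices to specify at most $n-1$ bounded barycentric coordinates to precision $\delta$. □

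A row that lies in only one mask can be deleted without changing the strength or the configurations. After such deletions, every remaining row has $\rho_i\ge2$, because the points are distinct. If the strength is at least $\sigma$, we may therefore assume
$$R\le2T,\qquad|\omega_g|\ge\sigma\quad\text{for all }g.\tag{7}$$
The second inequality follows from (2) by separating $g$ from the other masks.

#### CONDITIONS (C1) AND (C2)

**Lemma 4.** *A family of $p$ masks with strength at least $\tau>0$ is forbidden if $s\le\tau/2$, or if $s<\tau-p+2$.*

*Proof.* Suppose $s\le\tau/2$, and assume (7) with $\tau$ in place of $\sigma$. Since $R(g\mid J)\le|\omega_g|$ and $s\le|\omega_g|/2$, Lemma 3(a) gives $c(z_g\mid z_J)\le R(g\mid J)/2+2\epsilon$. By the chain rule,
$$c_\star\le(R-|\omega_1|)/2+2p\epsilon\le T-\tau/2+2p\epsilon<T.$$

Now suppose $s<\tau-p+2$. We partition the points along a flag, a device used in list decoding by Chen & Zhang (2025). Extend $z_1$ to an affine basis of the configuration, with $t+1\ge2$ points. For $0\le j\le t$, let $P_j$ index the points that lie in the hull of the first $j+1$ basis points but not of the first $j$.

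Points taken from different parts are affinely independent. So $\rho_i$ is at least the number of parts that contain a mask with row $i$, and (2) gives $T\ge t\tau$. Revealing the basis first, Lemma 3 gives
$$c_\star\le t(s+2\epsilon)+(p-1-t)t\le t(s+2\epsilon+p-2)<T.$$
In both cases Lemma 2 applies. □

#### CONDITION (C3)

**Lemma 5.** *If $s\le\sigma-3\sigma^{4/5}$, then every family of strength at least $\sigma$ has a forbidden subfamily.*

*Proof.* Put $\eta=3\sigma^{-1/5}$ and $\Delta=\eta\sigma$, so that $s\le\sigma-\Delta$. If $\eta\ge1/2$, Lemma 4 applies. Otherwise set
$$f=\lceil3/\eta\rceil,\qquad K=\lceil7/\eta^2\rceil.$$
We have $f\le3.5/\eta$, $K+1\le7.5/\eta^2$ and $\eta^5\sigma=243$. Consequently
$$\frac{(K+1)f}{\Delta}\le\frac\eta6,\qquad K\le\frac\Delta7.\tag{8}$$
Assume (7).

*Step 1: small subfamilies expand.* Suppose that some nonempty $J$ with $|J|\le K+1$ satisfies
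$$\sum_{g\in J}|\omega_g|-m(J)>(s+K)(|J|-1).$$
Take a minimal such $J$. It has at least two elements. Given a partition $\mathcal P$ of $J$ into proper parts, subtract the reverse inequality for each part. This gives
$$\sum_{B\in\mathcal P}m(B)-m(J)>(s+K)(|\mathcal P|-1).$$
So $J$ has strength greater than $s+K$, and it is forbidden by Lemma 4.

We may thus assume that no such $J$ exists. Every set $J$ of $K+1$ masks then satisfies
$$m(J)\ge(K+1)\sigma-K(s+K)\ge K(\Delta-K)\ge6\sigma/\eta.\tag{9}$$
We will show that the whole family is forbidden. Fix $\mathcal T$.

*Step 2: blocks.* Call row $i$ *light* if $\rho_i\le f$, and *heavy* otherwise. We place the points in order, in consecutive blocks. The first block is $\{1\}$. If $J$ indexes the blocks placed so far, the next block $B$ is built as follows.

- If some unplaced point lies in the affine hull of at most $Kf$ points of $J$, place one such point and call $B$ *cheap*. Otherwise place any unplaced point and call $B$ *regular*. The point just placed is the *leader* of $B$.
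- Look for an unplaced point $z_h$ and a light row $i\in\omega_h$ such that $z_h$ lies in the affine hull of the placed points whose masks contain $i$. If there is one, place it in $B$ as a *follower*, and repeat. Otherwise close the block.

These choices depend only on the affine dependencies among the points, so they can be made identically throughout $\mathcal K$. By the closing rule,
$$\text{each block }B\text{ raises the rank of every light row in }\omega(B).\tag{10}$$
The first block is also closed under this rule, because the points are distinct.

*Step 3: the cost of a regular leader.* Let $B$ be regular, with leader $z_b$ and earlier blocks $J$. Let $B'$ consist of the first $\min\{|B|,K+1\}$ points of $B$. Let $k_B$ be the number of rows in $\omega(B')$ whose rank is not raised by $B$. We claim that
$$c(z_b\mid z_J)\le Kf+(s-k_B)_++2\epsilon.\tag{11}$$

Each follower in $B'$ is an affine combination of at most $f$ affinely independent points placed before it. Collect all the coefficients in a bounded vector $\beta$, which has at most $Kf$ entries. Successive substitution gives
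$$z_h=\theta_h(\beta)\,z_b+u_h(\beta,z_J)\qquad(h\in B').$$
Here $\theta_h$ and $u_h$ are polynomial maps, and $u_h$ is a linear combination of at most $Kf$ points of $J$.

If $\theta_h$ vanished, then $z_h$ would be an affine combination of at most $Kf$ points of $J$, and $B$ would be cheap. So $\theta_h$ has no zero on $\mathcal K$. By compactness it is bounded away from zero.

Take a subset of $\mathcal T$ on which $(\beta,z_J)$ varies by at most $\delta$, and mark one of its elements with stars. On this subset,
$$z_h-z_h^*=\theta_h(\beta^*)(z_b-z_b^*)+O(\delta).$$
Let $i$ be one of the $k_B$ rows, and choose $h\in B'$ with $i\in\omega_h$. The point $z_h$ does not raise $\rho_i(J)$, so (6) gives $a_i^*\cdot(z_h-z_h^*)=O(\delta)$. It follows that
$$a_i^*\cdot(z_b-z_b^*)=O(\delta).$$
Row $i$ need not belong to $\omega_b$. However, (5) holds for every set of rows, so it gives $c(z_b\mid\beta,z_J)\le(s-k_B)_++2\epsilon$. Since $c(\beta\mid z_J)\le Kf$, the claim follows.

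*Step 4: the cost of a block.* By Lemma 3(a) and (7), a point that raises the total rank by at most $\Delta$ costs at most $2\epsilon$. By Lemma 3(b), a follower always costs at most $f$. So, apart from the $\epsilon$ terms, the followers of $B$ together cost at most $(f/\Delta)R(B\mid J)$.

A cheap leader costs at most $Kf$, and a regular leader obeys (11). If $R(B\mid J)\le\Delta$, either kind of leader costs at most $2\epsilon$. Otherwise $Kf\le(Kf/\Delta)R(B\mid J)$. Using (8), every block after the first satisfies
$$c(z_B\mid z_J)\le\frac\eta6R(B\mid J)+e_B+2|B|\epsilon,\tag{12}$$
where $e_B=0$ for cheap blocks and $e_B=(s-k_B)_+$ for regular ones.

Suppose $B$ is regular and $|B|\ge K+1$. At most $R(B\mid J)$ rows have their rank raised by $B$. By (9),
$$e_B\le\frac{s}{m(B')}\big(m(B')-k_B\big)\le\frac\eta6R(B\mid J).\tag{13}$$

*Step 5: short regular blocks.* Let $\mathcal A$ be the set of regular blocks with $|B|\le K$ and $k_B<s$. For these blocks $B'=B$. Let $P_0$ be the union of all other blocks, including the first.

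Apply (2) to the partition $\mathcal A\cup\{P_0\}$. We obtain
$$\sum_{B\in\mathcal A}(\sigma-k_B)\le\sum_{B\in\mathcal A}\big(m(B)-k_B\big)-\big(m([p])-m(P_0)\big)=\sum_i\big(n_i-\mathbf 1\{i\notin\omega(P_0)\}\big),$$
where $n_i$ is the number of blocks in $\mathcal A$ that raise the rank of row $i$. The inequality is trivial if $\mathcal A$ is empty.

We bound each summand on the right.

- If $i\notin\omega(P_0)$, the summand is at most $\rho_i-1$.
- If $i\in\omega(P_0)$ is light, then by (10) a block outside $\mathcal A$ raises its rank. The summand is again at most $\rho_i-1$.
- If $i$ is heavy, the summand is at most $\rho_i\le(1+1/f)(\rho_i-1)$.

Also $s-k_B\le(s/\sigma)(\sigma-k_B)\le(1-\eta)(\sigma-k_B)$ for $B\in\mathcal A$. Therefore
$$\sum_{B\in\mathcal A}e_B\le(1-\eta)(1+\eta/3)\,T.\tag{14}$$

Finally, sum (12) over the blocks, and use (13), (14) and $R\le2T$:
$$c_\star\le\frac\eta3R+(1-\eta)\Big(1+\frac\eta3\Big)T+2p\epsilon\le\Big(1-\frac{\eta^2}3\Big)T+2p\epsilon<T.$$
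By Lemma 2, the family is forbidden. □

#### REMOVING A NULL SET

There are finitely many families of at most $G$ masks. For each forbidden one, consider the pairs $(\mathbf M,z)$ such that $z$ is the first point of a configuration. They form an analytic, hence measurable, set, and each section with $z$ fixed is null.

By Fubini's theorem and Lemma 1, w.p. 1 the following holds for $\lambda$-almost every $z$: it lies in $\bigcup_kZ_k$, it is typical, and it is not the first point of a configuration for any forbidden family. By inner regularity, there is a countable union $\Gamma_0$ of compact sets of such points with $\lambda(\Gamma_0)=1$. Put $\Gamma=\mathbf M\Gamma_0$.

Suppose $y$ agrees on each $\omega_g$ with $x_g=\mathbf Mz_g$, where $z_g\in\Gamma_0$. If the $z_g$ are not all equal, merge the masks that use the same point. The merged family has between $2$ and $G$ masks, has strength at least $\sigma$, and has a configuration inside $\Gamma_0$. By Lemma 4 or Lemma 5 it has a forbidden subfamily. This contradicts the choice of $\Gamma_0$.

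So all the $z_g$ are equal. Since the masks cover $[d]$, we get $y=x_1=\dots=x_G$. □

### Proof of Theorem 4

We construct a signed measure with vanishing marginals. Such measures are a classical tool (Rényi, 1952). The difficulty here is that the negative part must lie on planes that were fixed before $\mathbf M$ was drawn.

Let $S_0=\mathbb R^r\times\{0\}$, and let $\zeta$ be a random vector in $S_0$ with density proportional to $(1+|\zeta|)^{-r-1}$. Enumerate $\mathbb Q^d$ as $w_1,w_2,\dots$, and let $\lambda_t$ be the average of the laws of $w_1+\zeta,\dots,w_t+\zeta$. W.p. 1, $\mathbf M$ is invertible. The subspace $S=\mathbf MS_0$ is uniformly distributed.

#### COORDINATES ADAPTED TO THE MASKS

We use Lemma 2 of Pimentel-Alarcón et al. (2015), in the form of Lemma 9 of Pimentel-Alarcón & Nowak (2016) for a single subspace.

**Lemma 6.** *Consider subsets of $[d]$ of size $r+1$, any $n\ge1$ of which cover at least $n+r$ rows. For a uniformly distributed $r$-dimensional subspace $S$, choose a nonzero vector of $S^\perp$ supported on each subset. W.p. 1 these vectors are linearly independent.*

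There are proper subsets $V_1,\dots,V_p$ of $[d]$ such that each mask is contained in one of them and
$$\sum_j(|V_j|-r)_+\le d-r.\tag{15}$$
To see this, keep each mask with at most $r$ rows as a set of its own. If the remaining masks do not cover $[d]$, add their union. If they do, their strength is at most $r$. Some partition of them into at least two parts then has $\sum_B(m(B)-r)\le d-r$. All terms are positive, so the sets $\omega(B)$ are proper, and we add these.

Among all such choices of $V_1,\dots,V_p$, take one that minimizes the left side of (15). For every nonempty set $J$ of indices with $|V_j|>r$,
$$\sum_{j\in J}(|V_j|-r)\le\Big|\bigcup_{j\in J}V_j\Big|-r.\tag{16}$$
If the union is proper, this follows from minimality. Otherwise it follows from (15).

Let $W_j$ be the space of vectors in $S^\perp$ supported on $V_j$. W.p. 1, its dimension is $(|V_j|-r)_+<d-r$. Inside each $V_j$, take all windows of $r+1$ consecutive elements. Any $n\ge1$ windows from one $V_j$ cover at least $n+r$ rows, and (16) remains true when elements are deleted from the $V_j$. So the collection of all windows satisfies the hypothesis of Lemma 6. Hence the sum of the $W_j$ is direct.

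Write $S^\perp=W_0\oplus W_1\oplus\dots\oplus W_p$. Use linear coordinates $(u,q)$ on $\mathbb R^d$. Here $u\in\mathbb R^r$ records the orthogonal projection onto $S$, and
$$q=(q_0,\dots,q_p)\in Q=Q_0\times\dots\times Q_p$$
records the inner products with bases of $W_0,\dots,W_p$.

Among the functionals supported on $V_j$, a complement of $W_j$ restricts injectively to $S$. Extend it to a space of functionals that restricts bijectively onto the dual of $S$. This space is spanned by the entries of $u+L_jq$, for some linear map $L_j$. Thus $x_{V_j}$ is a function of
$$(u+L_jq,\ q_j).\tag{17}$$

#### LIFTING WEIGHTS TO DENSITIES

**Lemma 7.** *There is an integer $n\ge1$, depending only on the decomposition of $Q$ and the maps $L_j$, with the following property.*

*Let $\Lambda=\Lambda_0\times\dots\times\Lambda_p\subset Q$ be a finite set on which no nonzero polynomial of degree at most $n$ vanishes. Let $\pi$ be a signed measure on $\Lambda$ whose marginals on $Q_1,\dots,Q_p$ and whose moments of degree at most $n$ all vanish.*

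*Then there are real functions $\alpha_q(u)=O((1+|u|)^{-r-1})$, for $q\in\Lambda$, such that $\alpha_q$ is everywhere positive when $\pi(q)>0$, and*
$$\sum_{q:\,q_j=b}\alpha_q(u-L_jq)=0\qquad\text{for all }u,\ \ 1\le j\le p,\ \ b\in\Lambda_j.\tag{18}$$

*Proof.* Let $\mathcal O$ be the ring of convergent complex power series in $\xi=(\xi_1,\dots,\xi_r)$. It is a Noetherian local ring. Let $\mathfrak m$ be its maximal ideal. Put $e_j(q)=\exp(-\mathrm i\,\xi\cdot L_jq)\in\mathcal O$. Let $q^j$ be $q$ with all components other than $q_j$ set to zero. Define $v(q)\in\mathcal O^p$ by
$$v_k(q)=-\sum_{1\le j\le p,\ j\ne k}e_j(q-q^j)\,e_k(q^j).$$
The Taylor coefficients of $v(q)$ of order at most $n$ are polynomials in $q$ of degree at most $n$.

Let $\mathcal M$ be the submodule generated by all $v(q)$, $q\in Q$. By the Artin–Rees lemma (Eisenbud, 1995), we can fix $n\ge1$ such that
$$\mathcal M\cap\mathfrak m^{n+1}\mathcal O^p\subset\mathfrak m\mathcal M.\tag{19}$$

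The hypotheses and the conclusion are invariant under translating $\Lambda$, so assume $0\in\Lambda$. On polynomials of degree at most $n$, evaluation at any point of $Q$ is a linear combination of evaluations on $\Lambda$. By (19), the $v(q)$ with $q\in\Lambda$ therefore generate $\mathcal M$ modulo $\mathfrak m\mathcal M$. By Nakayama's lemma, they generate $\mathcal M$.

The moment condition and (19) give $\sum_q\pi(q)v(q)\in\mathfrak m\mathcal M$. Hence there are $\beta_q\in\mathfrak m$ with
$$\sum_{q\in\Lambda}\big(\pi(q)-\beta_q\big)v(q)=0.\tag{20}$$

Consider the free $\mathcal O$-modules with bases $[q]$, for $q\in\Lambda$, and $[j,b]$, for $1\le j\le p$ and $b\in\Lambda_j$. Define a linear map $\partial$ and elements $H(q)$ by
$$\partial[q]=\sum_{j=1}^pe_j(q)[j,q_j],\qquad H(q)=[q]-\sum_{j=1}^pe_j(q-q^j)[q^j].$$
Expanding gives $\partial H(q)=\sum_kv_k(q)[k,0]$. By (20), the element
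$$\sum_q\psi_q[q]:=\sum_q\big(\pi(q)-\beta_q\big)H(q)$$
lies in the kernel of $\partial$. This says that the $\psi_q$ solve the Fourier transform of (18) near $\xi=0$. Since the marginals of $\pi$ vanish, $\psi_q(0)=\pi(q)$.

Multiply all $\psi_q$ by one smooth cutoff that equals $1$ at the origin and has small support. Take inverse Fourier transforms, and then real parts. This gives Schwartz functions $\varphi_q$ that satisfy (18) and have $\int\varphi_q=\pi(q)$.

Finally let $k_A(u)=(A+|u|)^{-r-1}$ and $\alpha_q=\varphi_q*k_A$. Convolution preserves (18). For all $u$ and $w$,
$$\Big|\frac{k_A(u-w)}{k_A(u)}-1\Big|\le\Big(1+\frac{|w|}A\Big)^{r+1}-1.$$
By dominated convergence, $\alpha_q/k_A\to\pi(q)$ uniformly as $A\to\infty$. A large $A$ gives the required sign and decay. □

#### CHOOSING THE WEIGHTS

The $q$-coordinates of the points $\mathbf Mw_1,\mathbf Mw_2,\dots$ form a dense set $\mathcal D\subset Q$. Let $E=E_0\times\dots\times E_p$ be the grid $\{0,\dots,n\}^{d-r}$. No nonzero polynomial of degree at most $n$ vanishes on $E$.

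Move each point of $E$ by less than $\delta$ to a point of $\mathcal D$. By density, we can arrange that in every nonzero factor $Q_j$ the new points have distinct components, none of which lies in $E_j$. Let $\kappa$ be the uniform distribution on the new points, with marginals $\kappa_0,\dots,\kappa_p$. Let $\tau_0$ be the average of $\kappa_0$ and the uniform distribution on $E_0$. Put
$$\tau=\tau_0\otimes\kappa_1\otimes\dots\otimes\kappa_p,\qquad\Lambda=\operatorname{supp}\tau.$$

The set $\Lambda$ strictly contains $\operatorname{supp}\kappa$. Indeed, if $Q_0\ne\{0\}$, then $|\Lambda_0|>|E|$. Otherwise at least two of $Q_1,\dots,Q_p$ are nonzero, because each has dimension less than $d-r$, and then $|\Lambda|\ge|E|^2$.

As $\delta\to0$, both $\kappa$ and $\tau$ tend to the uniform distribution on $E$. So for small $\delta$, the $L^2(\tau)$ Gram matrix of the monomials of degree at most $n$ is invertible, with bounded inverse. There is then a polynomial $\phi$ of degree at most $n$ such that
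$$\int\phi P\,d\tau=\int P\,d(\kappa-\tau)\qquad\text{whenever }\deg P\le n.$$
Its coefficients tend to zero with $\delta$. Fix $\delta$ so that $|\phi|<1$ on $\Lambda$, and set
$$\pi=(1+\phi)\tau-\kappa.$$
Then $\pi$ is positive on $\Lambda\setminus\operatorname{supp}\kappa$, and its moments of degree at most $n$ vanish.

For $j\ge1$, the marginal of $\pi$ on $Q_j$ is $\phi_j\kappa_j$, where the polynomial $\phi_j(q_j)$ is the average of $\phi$ over the other factors of $\tau$. This marginal is zero, because
$$\int\phi_j^2\,d\kappa_j=\int\phi\,\phi_j\,d\tau=\int\phi_j\,d(\kappa-\tau)=0.$$

Apply Lemma 7. Let $\alpha$ be the signed measure with density $\alpha_q(u)$ on the plane with coordinate $q$, for each $q\in\Lambda$. It is nonzero. By (17) and (18), its marginal on every mask vanishes, and so does its total mass.

The negative part of $\alpha$ lies on the finitely many planes indexed by $\operatorname{supp}\kappa\subset\mathcal D$. For every large $t$, the image $\mu_t$ of $\lambda_t$ has density at least a positive multiple of $(1+|u|)^{-r-1}$ on each of these planes. For small $c>0$, the measure $\mu_t+c\alpha$ is therefore a probability distribution. It differs from $\mu_t$ and has the same marginal on every mask. □

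## References

Barański, K., Gutman, Y., and Śpiewak, A. A probabilistic Takens theorem. *Nonlinearity*, 2020.

Barreira, L., Pesin, Y., and Schmeling, J. Dimension and product structure of hyperbolic measures. *Annals of Mathematics*, 1999.

Chan, C., Al-Bashabsheh, A., Ebrahimi, J., Kaced, T., and Liu, T. Multivariate mutual information inspired by secret-key agreement. *Proceedings of the IEEE*, 2015.

Chen, Y. and Zhang, Z. Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. In *ACM Symposium on Theory of Computing*, 2025.

Eisenbud, D. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

Eriksson, B., Balzano, L., and Nowak, R. High-rank matrix completion and subspace clustering with missing data. In *Conference on Artificial Intelligence and Statistics*, 2012.

Feng, D.-J. and Hu, H. Dimension theory of iterated function systems. *Communications on Pure and Applied Mathematics*, 2009.

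Frank, A., Király, T., and Kriesell, M. On decomposing a hypergraph into $k$ connected sub-hypergraphs. *Discrete Applied Mathematics*, 2003.

Marstrand, J. Some fundamental geometrical properties of plane sets of fractional dimensions. *Proceedings of the London Mathematical Society*, 1954.

Ongie, G., Willett, R., Nowak, R., and Balzano, L. Algebraic variety models for high-rank matrix completion. In *International Conference on Machine Learning*, 2017.

Ongie, G., Pimentel-Alarcón, D., Balzano, L., Willett, R., and Nowak, R. Tensor methods for nonlinear matrix completion. *SIAM Journal on Mathematics of Data Science*, 2021.

Pimentel-Alarcón, D. and Nowak, R. The information-theoretic requirements of subspace clustering with missing data. In *International Conference on Machine Learning*, 2016.

Pimentel-Alarcón, D., Boston, N., and Nowak, R. Deterministic conditions for subspace identifiability from incomplete sampling. In *IEEE International Symposium on Information Theory*, 2015.

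Rényi, A. On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1952.

Sauer, T., Yorke, J., and Casdagli, M. Embedology. *Journal of Statistical Physics*, 1991.

Tachella, J., Chen, D., and Davies, M. Unsupervised learning from incomplete measurements for inverse problems. In *Advances in Neural Information Processing Systems*, 2022.

Tachella, J., Chen, D., and Davies, M. Sensing theorems for unsupervised learning in linear inverse problems. *Journal of Machine Learning Research*, 2023.

Wang, H. and Zahl, J. Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655, 2025.

Wu, Y. and Verdú, S. Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Transactions on Information Theory*, 2010.
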